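# Primal and Dual Growth Orders in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the augmented Lagrangian method for a semidefinite program (SDP) depends on the order at which the objective function deteriorates away from the solution set. We ask how the primal order $p\ge2$ and the dual order $q\ge 2$ are related when both problems are strictly feasible, and we determine all possible pairs $(p,q)$ for every matrix dimension $n\ge2$. If $p>2$, then $2/p+1/q\le1$, and symmetrically for $q$. Every rational pair obeying these two conditions occurs. Moreover, $pq\le 9\cdot2^{n-2}$, which is sharp for $n\geq4$, whereas Sturm's error bound gives $pq\le4^{n-1}$. When both solutions are unique, we obtain the exact Hölder exponent of the Karush-Kuhn-Tucker solution mapping at the origin; it is either $1$ or at most $1/2$. We also derive consequences for the outer and inner problems of the exact augmented Lagrangian method with a fixed penalty parameter.

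**Keywords:** Semidefinite programming, Augmented Lagrangian, Error bound, Duality, Hölder continuity.

## 1 Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with the trace inner product, and $\mathcal S^n_+$ for its positive semidefinite cone. Given $C\in\mathcal S^n$, $b\in\Re^m$ and a surjective linear map $\mathcal A:\mathcal S^n\to\Re^m$, consider

$$
(D)\quad \min\{b^Ty \mid \mathcal A^*y-C\succeq0\},\qquad\quad (P)\quad\max\{\langle C,X\rangle\mid \mathcal A(X)=b,\ X\succeq0\}.
$$

We assume that both problems are strictly feasible. They then have a common optimal value $\vartheta$ and nonempty compact solution sets, $\mathcal Y$ for $(D)$ and $\mathcal X$ for $(P)$. Put $\Delta_P(X)=\vartheta-\langle C,X\rangle$ and $\Delta_D(y)=b^Ty-\vartheta$. The *growth order* $p$ of $(P)$ is the least $s\ge2$ for which there is a constant $c$ with

$$
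\operatorname{dist}(X,\mathcal X)^s\le c\,\Delta_P(X)\quad\text{for all feasible }X\text{ with }\Delta_P(X)\le1. \tag{1}
$$

The growth order $q$ of $(D)$ is defined likewise. Both exist by Proposition 2.3. Order $2$ means quadratic or faster growth.

Zhao, Sun and Toh [18] developed a Newton-CG implementation of the augmented Lagrangian method

$$
y^{k+1}\in\arg\min_y L_\sigma(y,X^k),\qquad X^{k+1}=\Pi_{\mathcal S^n_+}\big(X^k-\sigma(\mathcal A^*y^{k+1}-C)\big), \tag{2}
$$

where $\sigma>0$, $\Pi_{\mathcal S^n_+}$ is the metric projection, and

$$
L_\sigma(y,X)=b^Ty+\frac1{2\sigma}\Big(\|\Pi_{\mathcal S^n_+}(X-\sigma(\mathcal A^*y-C))\|^2-\|X\|^2\Big).
$$

Their analysis uses three solution mappings $T_g^{-1}$, $T_f^{-1}$ and $T_l^{-1}$, belonging to $(P)$, to $(D)$ and to the Karush-Kuhn-Tucker (KKT) system. They show in [18, Proposition 2.1] that $T_g^{-1}$ is Lipschitz continuous at the origin exactly when an extended strict constraint qualification holds. In our notation, this is the case in which $\mathcal X$ is a singleton and $p=2$. They note in [18, Remark 2] that $T_f^{-1}$ has a parallel theory. We ask whether the two theories are independent: *when Lipschitz continuity fails on one side, what does the other side have to look like?*

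Let $d$ be the *complementarity defect*, the least value of $n-\operatorname{rank}X-\operatorname{rank}(\mathcal A^*y-C)$ over optimal pairs. Each optimal set has singularity degree at most $d+1$, so Sturm's error bound [17] gives $p\le2^{d+1}$ and $q\le2^{d+1}$. In particular, strict complementarity implies $p=q=2$; see Cui, Sun and Toh [9] and Liao, Ding and Zheng [12] for the algorithmic use of this fact. Rates along central paths, and their connection with singularity degree and forward error, are studied in [2, 8, 16]; see also Pataki [13]. The closest result involving both sides is due to Han, Sun and Zhang [11]. It characterizes isolated calmness of the KKT system by the second order sufficient conditions for the two problems together, and so concerns the case $p=q=2$. We know of no earlier inequality linking $p$ and $q$ beyond these facts.

In this paper we determine the set of pairs $(p,q)$ for every $n\geq 2$. Two laws follow from the classification. The first says that the orders cannot both be small unless both equal $2$:

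$$
p>2\ \Longrightarrow\ \frac2p+\frac1q\le1,\qquad\qquad q>2\ \Longrightarrow\ \frac1p+\frac2q\le1. \tag{3}
$$

Thus quadratic growth on one side excludes all orders strictly between $2$ and $4$ on the other. If quadratic growth only just fails on one side, it fails badly on the other. Apart from rationality, (3) is the only restriction that is independent of $n$.

The second law says that the orders cannot both be as large as Sturm's bound permits:

$$
pq\le9\cdot2^{d}. \tag{4}
$$

It is sharp for every $d\ge2$. The better of the two problems therefore has order at most $3\cdot2^{d/2}$, roughly the square root of Sturm's bound. Neither law needs uniqueness of solutions.

Under uniqueness, we also prove a joint stability estimate that extends the calmness result of [11], for linear SDPs, to all growth orders. Finally, for the exact method (2), the first law links the outer and inner problems. A sublinear outer rate better than $k^{-1/2}$ forces nearly singular generalized Hessians in the inner problems.

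Section 2 prepares the tools. Section 3 contains the classification and the two laws. Section 4 treats the solution mappings, Section 5 treats the augmented Lagrangian method, and Section 6 concludes.

## 2 Preliminaries

The following is in force throughout.

**Assumption 1.** We have $n\ge2$, the map $\mathcal A$ is onto, and both $(P)$ and $(D)$ are strictly feasible.

The letters $c,c_1,c_2$ denote positive constants depending only on the problem, and $c$ may change from line to line.

Under Assumption 1, for each $\mu>0$ there is a unique strictly feasible triple with $S(\mu)=\mathcal A^*y(\mu)-C$ and $X(\mu)S(\mu)=\mu I$; see [10]. This central path is continuous and semialgebraic. We use two standard facts about semialgebraic functions of $\mu\downarrow0$ [4]. A bounded one has a limit, and a positive one is asymptotic to $c\mu^e$ for some $c>0$ and some rational $e$.

For feasible $X$ and $y$, with $S=\mathcal A^*y-C$, we have

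$$
\langle X,S\rangle=\Delta_P(X)+\Delta_D(y). \tag{5}
$$

Hence both gaps at the central point are at most $n\mu$. For feasible $X$, it follows that $\operatorname{tr}(X(\mu)^{-1}X)=\langle X,S(\mu)\rangle/\mu\le n+\Delta_P(X)/\mu$. This yields the classical comparison

$$
X\preceq\big(n+\Delta_P(X)/\mu\big)X(\mu). \tag{6}
$$

The dual inequality holds too. So the path is bounded on $(0,1]$ and converges to an optimal triple $(\bar X,\bar y,\bar S)$. By (6), every $X\in\mathcal X$ satisfies $X\preceq n\bar X$, and similarly for $\bar S$. Thus $d=n-\operatorname{rank}\bar X-\operatorname{rank}\bar S$.

Let $\mathcal L=\ker\mathcal A$. The two problems can now be written as

$$
\min\{\langle\bar S,X\rangle\mid X\in(\bar X+\mathcal L)\cap\mathcal S^n_+\},\qquad
\min\{\langle\bar X,S\rangle\mid S\in(\bar S+\mathcal L^\perp)\cap\mathcal S^n_+\}, \tag{7}
$$

with objectives equal to $\Delta_P$ and $\Delta_D$. Since $\mathcal A^*$ is injective, distances in $y$ and in $S$ are comparable. Every statement about $(P)$ therefore has a *dual version*, obtained by exchanging the two problems in (7).

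The next three results are tools. Sorting directions by their rates of decay goes back to [17] and is developed in [16]. Scaled limits of the central path are studied in [8] for a special class of degenerate SDPs. We prove the precise forms that we need.

**Lemma 2.1.** *There are an orthonormal basis and rational numbers $e_1,\dots,e_n\in[0,1]$ such that, in this basis and with $D_\mu=\operatorname{diag}(\mu^{e_i/2})$,*

$$
Y(\mu):=D_\mu^{-1}X(\mu)D_\mu^{-1}\to\widehat X\succ0\quad\text{as }\mu\downarrow0.
$$

*Proof.* For $u\ne0$, define $e(u)$ by $u^TX(\mu)u\sim c_u\mu^{e(u)}$ with $c_u>0$. Since $X(\mu)$ and $\mu X(\mu)^{-1}=S(\mu)$ are bounded, $e(u)\in[0,1]$. The sets $\{0\}\cup\{u\mid e(u)\ge t\}$ are nested subspaces. Take any orthonormal basis such that each of them is spanned by basis vectors, and let $e_i$ be the value of $e$ at the $i$th vector. Then $e(u)=\min\{e_i\mid u_i\ne0\}$.

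The positive definite matrix $Y(\mu)$ has a bounded diagonal, so it converges to some $\widehat X\succeq0$. If $u\neq0$ is supported on indices with a common value of $e_i$, then $u^T\widehat Xu>0$.

By (6), $X(2\mu)\preceq3nX(\mu)$. In the limit this gives $D_2\widehat XD_2\preceq3n\widehat X$, so $\ker\widehat X$ is invariant under $D_2$. If this kernel were nonzero, it would contain an eigenvector of $D_2$. Such a vector is supported on indices with a common value of $e_i$, a contradiction. $\square$

We work in this basis and call $e_i$ the *weight* of the index $i$. The position $(i,j)$ has weight $(e_i+e_j)/2$. Let $H^{[w]}$ be the matrix obtained from $H$ by keeping only the positions of weight $w$. The *top weight* of $H\ne0$ is the largest $w$ with $H^{[w]}\ne0$.

Lemma 2.1 and continuity give

$$
c_1D_\mu^2\preceq X(\mu)\preceq c_2D_\mu^2\qquad(0<\mu\le1). \tag{8}
$$

Also $S(\mu)=\mu D_\mu^{-1}Y(\mu)^{-1}D_\mu^{-1}$, so the dual weights are $1-e_i$ in the same basis. With $\widehat S=\widehat X^{-1}$, we have $\bar X=\widehat X^{[0]}$ and $\bar S=\widehat S^{[1]}$. Exactly $d$ indices therefore have weight in $(0,1)$, and every $X\in\mathcal X$ is supported on the block of weight $0$.

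**Lemma 2.2.** *Every $e_i\in(0,1)$ is the midpoint of two distinct members of $\{e_1,\dots,e_n\}$.*

*Proof.* Fix $t>0$. By (5), $\langle X(t\mu),S(\mu)\rangle=\langle\bar S,X(t\mu)\rangle+\langle\bar X,S(\mu)\rangle$. Dividing by $\mu$ and letting $\mu\downarrow0$, we get

$$
\sum_wt^w\langle\widehat X^{[w]},\widehat S^{[w]}\rangle=t\langle\widehat X^{[1]},\widehat S^{[1]}\rangle+\langle\widehat X^{[0]},\widehat S^{[0]}\rangle.
$$

Since $t$ is arbitrary, $\langle\widehat X^{[w]},\widehat S^{[w]}\rangle=0$ for $0<w<1$. Suppose that $w=e_i\in(0,1)$ is not a midpoint of distinct weights. Then the positions of weight $w$ form one principal block. On it $\widehat X$ and $\widehat S$ are positive definite, so their inner product there is positive, a contradiction. $\square$

**Proposition 2.3.** *Let $a$ be the least top weight in $(0,1/2)$ of a matrix in $\mathcal L$, with $a=1/2$ if there is none. Then $p=1/a$, and the following hold for $0<\mu\le1$.*

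*(i) If $0\preceq X\preceq\rho X(\mu)$, then $\operatorname{dist}(X,\mathcal X)\le c\,(\rho\mu^a+\|\mathcal A(X)-b\|)$.*

*(ii) If $a<1/2$, there are feasible matrices $X_+$ and $X_-$ with $\Delta_P(X_\pm)\le n\mu$ and $\|(X_+-X_-)^{[a]}\|\ge c\mu^a$.*

*Proof.* (i) Let $\mathcal L_0=\{H\in\mathcal L\mid H=H^{[0]}\}$. By the choice of $a$, the linear map $H\mapsto(\mathcal A(H),(H^{[w]})_{w\ge a})$ has kernel $\mathcal L_0$. By (8), $\|X^{[w]}\|\le c\rho\mu^a$ for $w\ge a$. Applying the map to $X-\bar X$, we find $X'\in\bar X+\mathcal L_0$ with

$$
\|X-X'\|\le\delta:=c\,(\rho\mu^a+\|\mathcal A(X)-b\|).
$$

If $\bar X=0$, then $X'=0$ and we are done. Otherwise, let $\lambda$ be the least positive eigenvalue of $\bar X$, and put $s=\delta/\lambda$. The matrix $X'$ is supported on the block of weight $0$ and satisfies $X'\succeq-\delta I$. Hence $X''=(X'+s\bar X)/(1+s)$ is optimal. Finally, $\|X'-X''\|=s\|X''-\bar X\|\le s\operatorname{diam}\mathcal X$.

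(ii) Take $H\in\mathcal L$ of top weight $a$. The matrix $\mu^aD_\mu^{-1}HD_\mu^{-1}=\sum_{w\le a}\mu^{a-w}H^{[w]}$ is bounded. By (8), $X_\pm=X(\mu)\pm\eta\mu^aH$ are feasible for a small fixed $\eta>0$. They have the same gap as $X(\mu)$, because $\langle\bar S,H\rangle=0$.

It remains to identify $p$. For a feasible nonoptimal $X$, apply (6) and (i) with $\mu=\min\{\Delta_P(X),1\}$. This gives

$$
\operatorname{dist}(X,\mathcal X)\le c\,\big(\Delta_P(X)^a+\Delta_P(X)\big), \tag{9}
$$

so (1) holds with $s=1/a$. If $a<1/2$, then (ii) gives a feasible $Z_\mu\in\{X_+,X_-\}$ with

$$
\Delta_P(Z_\mu)\le n\mu,\qquad\operatorname{dist}(Z_\mu,\mathcal X)\ge\|Z_\mu^{[a]}\|\ge c_1\mu^a. \tag{10}
$$

This excludes every smaller $s$. $\square$

## 3 The Pairs of Growth Orders

### 3.1 A classification in each dimension

We use the one-dimensional case of Reznick's mediated sets [14].

**Definition 1.** A finite set $E\subset[0,1]$ containing $0$ and $1$ is *mediated* if each point of $E\cap(0,1)$ is the midpoint of two distinct points of $E$.

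**Theorem 3.1.** *Let $n\ge2$ and $p,q\in[2,\infty)$. The following are equivalent.*

*(i) Some pair $(P)$, $(D)$ in $\mathcal S^n$ satisfying Assumption 1 has growth orders $p$ and $q$.*

*(ii) Some such pair has, in addition, unique primal and dual solutions.*

*(iii) There is a mediated set $E$ with $|E|\le n$ and*

$$
\Big\{\frac2p,\ 1-\frac2q\Big\}\ \subseteq\ E\ \subseteq\ \{0,1\}\cup\Big[\frac1p,\ 1-\frac1q\Big]. \tag{11}
$$

*For a problem with defect $d$, the set in (iii) can be chosen with $|E|\le d+2\le n$.*

*Proof.* The implication (ii) $\Rightarrow$ (i) is trivial.

"(i) $\Rightarrow$ (iii)". If $d=0$, all positions have weight $0$, $1/2$ or $1$. Thus $p=q=2$, and $E=\{0,1\}$ works.

Let $d\ge1$, put $E=\{e_1,\dots,e_n\}$, and let $e_-$ be the least point of $E\cap(0,1)$. By Lemma 2.2, $e_-$ must be the midpoint of $0$ and $2e_-$, and both belong to $E$. Dually, $1\in E$. Hence $E$ is mediated and $|E|\le d+2\le n$.

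Put $a=1/p$. Proposition 2.3(i) gives $\operatorname{dist}(X(\mu),\mathcal X)\le c\mu^a$. On the other hand, $X(\mu)$ has a diagonal entry of exact order $\mu^{e_-}$ in a position where all optimal solutions vanish. Therefore $a\le e_-$.

We claim that $2a\in E$. This is clear if $a=1/2$. Otherwise $a=(e_i+e_j)/2$ for some $i,j$. If one of these two weights is $0$, the other equals $2a$. If neither is $0$, then $a\le e_-$ forces $e_i=e_j=e_-$, so $2a=2e_-\in E$.

We have shown that $2/p\in E$ and $E\cap(0,1/p)=\emptyset$. The dual version, applied to the set $1-E$, gives the rest of (11).

"(iii) $\Rightarrow$ (ii)". The construction adapts the familiar representation of rational powers by $2\times2$ semidefinite constraints [3]. Put $a=1/p$ and $a'=1-1/q$, so that $a\le1/2\le a'$.

First suppose that $|E|=n$. Index the rows and columns by $E$, and give the position $(s,t)$ the weight $(s+t)/2$. For each $e\in E\cap(0,1)$, choose $l(e)<r(e)$ in $E$ with midpoint $e$, and call $(l(e),r(e))$ a *linked* position. Distinct points give distinct linked positions.

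Call an off-diagonal position *free* if its weight exceeds $a'$. Also call $(0,2a)$ free if it is not linked. No linked position is free, since $e\le a'$. We minimize $X_{1,1}$ over $X\succeq0$ subject to

$$
X_{0,0}=1,\qquad X_{l(e),r(e)}=\tfrac1nX_{e,e}\quad(e\in E\cap(0,1)), \tag{12}
$$

and to $X_{s,t}=0$ at all off-diagonal positions that are neither linked nor free. These constraints are linearly independent.

Let $\widetilde X$ have unit diagonal, entries $1/n$ at the linked positions, and zeros elsewhere. It is strictly diagonally dominant. With $D_\mu=\operatorname{diag}(\mu^{e/2})_{e\in E}$, the matrix $D_\mu\widetilde XD_\mu$ is strictly feasible and has objective value $\mu$.

Next, let $X$ be feasible with $X_{1,1}\le\mu$. For $K>1$, put $z_e=X_{e,e}\mu^{-e}K^{-e(1-e)}$. By (12) and positive semidefiniteness,

$$
z_e^2\le n^2K^{-(r(e)-l(e))^2/2}\,z_{l(e)}z_{r(e)}\qquad(e\in E\cap(0,1)).
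$$

Fix $K$ so large that all these coefficients are less than $1$. A positive maximum of $z$ then cannot occur at a point of $(0,1)$. Since $z_0=1$ and $z_1\le1$, we obtain

$$
X_{e,e}\le K\mu^e\qquad(e\in E). \tag{13}
$$

Thus the optimal value is $0$, the primal solution is unique, and the primal level sets are bounded. The last property implies strict feasibility of the dual, by the usual theorem of the alternative. So Assumption 1 holds.

Now (13) bounds $X(\mu)$ above by a multiple of $D_\mu^2$. Inequality (6), applied to $D_\mu\widetilde XD_\mu$, bounds it below by such a multiple. Hence the standard basis is admissible in Lemma 2.1, and its weights are the points of $E$.

Each constraint involves positions of a single weight. So both $\mathcal L$ and $\mathcal L^\perp$ are spanned by matrices of a single weight.

* For $\mathcal L$, these weights are $1$, the points of $E\cap(0,1)$, and the weights of the free positions. All are at least $a$. The weight $a$ occurs, since $(0,2a)$ is linked or free. By Proposition 2.3, the primal order is $p$.
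* For $\mathcal L^\perp$, the weights are those of the constraints. All are at most $a'$, so the dual weights are at least $1/q$. If $q>2$, the position $(1-2/q,1)$ has weight $a'>a$ and is not free, so the dual weight $1/q$ occurs. The dual order is therefore $q$.

The difference of two optimal slack matrices lies in $\mathcal L^\perp$ and is supported on weight $1$. It must vanish, so the dual solution is unique.

If $|E|<n$, append $n-|E|$ rows and columns, and constrain them to agree with those of the identity matrix. The new indices have weight $0$, and the new constraints have weights at most $1/2\le a'$. The argument above is unaffected. $\square$

The mediated sets with at most four points are $\{0,1\}$, $\{0,\frac12,1\}$, $\{0,\frac14,\frac12,1\}$, $\{0,\frac12,\frac34,1\}$ and $\{0,\frac13,\frac23,1\}$. They give Table 1.

Table 1: All pairs of growth orders for $n\le4$.

| $n$ | pairs $(p,q)$ |
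|---|---|
| $2$ | $(2,2)$ |
| $3$ | $\{2,4\}^2$ |
| $4$ | $\{2,4\}^2$, $\ \{3,6\}^2$, $\ \{4,8\}\times\{2,\frac83,4\}$, $\ \{2,\frac83,4\}\times\{4,8\}$ |

### 3.2 The two laws

**Theorem 3.2.** *A pair $(p,q)\in[2,\infty)^2$ is the pair of growth orders of an SDP satisfying Assumption 1, in some dimension, if and only if $p$ and $q$ are rational and (3) holds.*

*Proof.* Rationality follows from Lemma 2.1 and Proposition 2.3. If $p>2$, then $2/p\in E\cap(0,1)$, so (11) gives $2/p\le1-1/q$. The other implication in (3) is symmetric.

Conversely, let $N$ be a common denominator of $1/p$ and $1/q$, and put

$$
E=\{0,1\}\cup\big([1/p,\,1-1/q]\cap N^{-1}\mathbb Z\big).
$$

By (3), this set satisfies (11). The point $1/p$ is the midpoint of $0$ and $2/p$. The point $1-1/q$ is the midpoint of $1-2/q$ and $1$. Each point of $E$ between these two is the midpoint of its neighbors. So $E$ is mediated, and Theorem 3.1 applies. $\square$

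**Theorem 3.3.** *Under Assumption 1,*

$$
pq\le9\cdot2^d\le9\cdot2^{n-2},\qquad\min\{p,q\}\le3\cdot2^{d/2}.
$$

*For all integers $i,j\ge1$, the pair $(p,q)=(3\cdot2^i,3\cdot2^j)$ occurs with $d=n-2=i+j$.*

*Proof.* Take $E$ from Theorem 3.1, and let $t_1<\dots<t_k$ be its points in $(0,1)$, where $k\le d$. If $k\le1$, then (11) gives $pq\le4^{k+1}\le9\cdot2^k$.

Let $k\ge2$. By (11), $2/p\ge t_1$ and $2/q\ge1-t_k$, so

$$
pq\le\frac4{t_1(1-t_k)}.
$$

Put $t_0=0$ and $t_{k+1}=1$. Since $t_h$ is the midpoint of a smaller and a larger point of $E$,

$$
t_{h+1}\le2t_h,\qquad1-t_{h-1}\le2(1-t_h)\qquad(1\le h\le k). \tag{14}
$$

In particular $t_1\le1/2\le t_k$. Choose $1\le h<k$ with $t_h\le1/2\le t_{h+1}$, and put $x=t_h$, $z=1-t_{h+1}$. Then

$$
x,z\le\tfrac12,\qquad2x+z\ge1,\qquad x+2z\ge1.
$$

If $x\le1/3$, then $x\in[1/4,1/3]$ and $xz\ge x(1-2x)\ge1/9$. The case $z\le1/3$ is symmetric, and otherwise $xz>1/9$. Iterating (14), we obtain

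$$
t_1(1-t_k)\ge2^{1-h}x\cdot2^{h+1-k}z\ge2^{2-k}/9.
$$

Hence $pq\le9\cdot2^k\le9\cdot2^d$.

For sharpness, apply the construction in Theorem 3.1 to the mediated set

$$
E=\{0,1\}\cup\{2^{1-s}/3\mid1\le s\le i\}\cup\{1-2^{1-s}/3\mid1\le s\le j\},
$$

with $2/p=2^{1-i}/3$ and $2/q=2^{1-j}/3$. $\square$

**Remark 1.** The law (3) does not follow from conic duality alone. Minimize $t$ subject to $u=1$ over the power cone $\{(x,u,t)\mid u,t\ge0,\ |x|\le t^{1/p}u^{1-1/p}\}$, where $2<p<4$. Both this problem and its dual are strictly feasible, and the primal order is $p$. The dual optimizes a nonconstant linear function over a half-line, so $q=2$. This pair violates (3).

## 4 Hölder Continuity of the Solution Mappings

We use the mappings of Rockafellar [15] with the conventions of [18]. The set $T_g^{-1}(U)$ consists of the solutions of $(P)$ with $C$ replaced by $C+U$. The set $T_f^{-1}(v)$ consists of the solutions of $(D)$ with $b$ replaced by $b-v$. Finally, $(y,X)\in T_l^{-1}(v,U)$ means that

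$$
\mathcal A(X)=b-v,\qquad X\succeq0,\qquad S:=\mathcal A^*y-C-U\succeq0,\qquad\langle X,S\rangle=0. \tag{15}
$$

**Definition 2.** The *exponent* of $T^{-1}$ at the origin is the supremum of the $h\in(0,1]$ for which there is a $c$ such that $\operatorname{dist}(z,T^{-1}(0))\le c\|w\|^h$ for all small $w$ and all $z\in T^{-1}(w)$. We denote the three exponents by $h_g$, $h_f$ and $h_l$.

The first two are given by the known correspondence between growth and subregularity (cf. [5]).

**Proposition 4.1.** *We have $h_g=1/(p-1)$ and $h_f=1/(q-1)$, and both are attained.*

*Proof.* Let $X\in T_g^{-1}(U)$ and $\delta=\operatorname{dist}(X,\mathcal X)$. Comparison with the nearest optimal solution gives $\Delta_P(X)\le\|U\|\delta$. By (9), $\delta\le c\|U\|^{1/(p-1)}$ for small $U$.

Suppose that $p>2$, and put $a=1/p$. With $Z_\mu$ and $c_1$ from (10), let

$$
U=\frac{n+1}{c_1}\,\mu^{1-a}\,\frac{Z_\mu^{[a]}}{\|Z_\mu^{[a]}\|}.
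$$

For small $\mu$, the perturbed problem satisfies Assumption 1 and has a solution $X$. Then

$$
\langle U,X\rangle\ge\langle U,Z_\mu\rangle-\Delta_P(Z_\mu)\ge\mu.
$$

Since $U$ is orthogonal to $\mathcal X$, we get $\operatorname{dist}(X,\mathcal X)\ge\mu/\|U\|=c\|U\|^{1/(p-1)}$. The statement for $h_f$ is the dual version. $\square$

We now perturb both problems at once.

**Theorem 4.2.** *Let Assumption 1 hold, and let $(y,X)\in T_l^{-1}(v,U)$. Suppose that $U=0$ or $\mathcal X$ is a singleton, and that $v=0$ or $\mathcal Y$ is a singleton. If*

$$
\mu:=\|U\|^{p/(p-1)}+\|v\|^{q/(q-1)}
$$

*is sufficiently small, then*

$$
\operatorname{dist}(X,\mathcal X)\le c\mu^{1/p},\qquad\operatorname{dist}(y,\mathcal Y)\le c\mu^{1/q}.
$$

*Proof.* We may assume that $\mu>0$. Put $\nu=K\mu\le1$, where the constant $K\ge1$ is chosen below. With $S$ as in (15), let

$$
\rho=\big(\langle X,S(\nu)\rangle+\langle X(\nu),S\rangle\big)/\nu.
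$$

As in the proof of (6), $X\preceq\rho X(\nu)$ and $S\preceq\rho S(\nu)$. Expanding $\langle X-X(\nu),S-S(\nu)\rangle$ in two ways by means of (15), we find

$$
\rho\nu=n\nu+\langle U,X-X(\nu)\rangle+v^T(y-y(\nu)). \tag{16}
$$

Since $p,q\ge2$ and $\nu\le1$,

$$
\|U\|\le K^{-1/2}\nu^{1-1/p}\le\nu^{1/q},\qquad\|v\|\le K^{-1/2}\nu^{1-1/q}\le\nu^{1/p}.
$$

Proposition 2.3(i) and its dual version therefore give

$$
\operatorname{dist}(X,\mathcal X)\le c(\rho+1)\nu^{1/p},\qquad\operatorname{dist}(y,\mathcal Y)\le c(\rho+1)\nu^{1/q}, \tag{17}
$$

with $c$ independent of $K$. They also give $\operatorname{dist}(X(\nu),\mathcal X)\le c\nu^{1/p}$ and $\operatorname{dist}(y(\nu),\mathcal Y)\le c\nu^{1/q}$.

If $U\ne0$, then $\mathcal X$ is a singleton, so $\|X-X(\nu)\|\le c(\rho+2)\nu^{1/p}$. If $v\ne0$, the corresponding bound holds for $y-y(\nu)$. In all cases, (16) implies

$$
\rho\le n+2cK^{-1/2}(\rho+2).
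$$

Choose $K$ with $2cK^{-1/2}\le1/2$. Then $\rho\le2n+2$, and (17) completes the proof. $\square$

**Corollary 4.3.** *Under Assumption 1, either $h_g=1$ or $h_g\le1/(1+2h_f)$, and the same holds with $f$ and $g$ exchanged. If both solutions are unique, then*

$$
h_l=\min\{h_f,h_g\}.
$$

*The possible values of $h_l$ for such problems are exactly $1$ and the rational numbers in $(0,1/2]$.*

*Proof.* The first assertion restates (3). Let the solutions be unique, and put $M=\max\{p,q\}$. In Theorem 4.2 we have $\mu\le2\|(v,U)\|^{M/(M-1)}$, so $h_l\ge1/(M-1)$. Conversely, strict feasibility provides a multiplier for each point of $T_g^{-1}(U)$ and of $T_f^{-1}(v)$. Hence $h_l\le\min\{h_f,h_g\}$.

By (3), either $M=2$ or $M\ge3$. Every rational $p=q\ge3$ occurs with unique solutions, by Theorems 3.1 and 3.2. $\square$

**Remark 2.** The case $p=q=2$ of Corollary 4.3 is contained in [11]. For a change in $b$ alone, the standard combination of growth and metric regularity [6, Chapter 4] bounds the change in $X$ by $O(\|v\|^{1/p})$. When $\mathcal Y$ is a singleton, Theorem 4.2 raises the exponent to $q/(p(q-1))$. Dual growth thus improves primal stability, and it doubles the exponent when $q=2$.

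## 5 Consequences for the Augmented Lagrangian Method

In this section $\sigma$ is fixed and the inner problems in (2) are solved exactly. Constants may depend on $\sigma$ and on a bound for $X^0$.

### 5.1 The outer iterations

By [15], $X^{k+1}$ maximizes $\langle C,X\rangle-\|X-X^k\|^2/(2\sigma)$ over the feasible set of $(P)$. Moreover,

$$
(y^{k+1},X^{k+1})\in T_l^{-1}(0,U^k),\qquad U^k:=(X^k-X^{k+1})/\sigma. \tag{18}
$$

We measure the worst case by

$$
\mathcal E_k=\sup\{\operatorname{dist}(X^k,\mathcal X)\mid\operatorname{dist}(X^0,\mathcal X)\le1\}.
$$

The upper bounds in (i) and (ii) below follow the standard analysis of proximal methods under a growth condition [1, 5].

**Theorem 5.1.** *Let Assumption 1 hold.*

*(i) If $p=2$, then $\mathcal E_k\le\theta^k$ for some $\theta<1$.*

*(ii) If $p>2$, then $\mathcal E_k=\Theta(k^{-1/(p-2)})$ as $k\to\infty$. Every run satisfies $\Delta_P(X^k)=O(k^{-p/(p-2)})$.*

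*(iii) If $\mathcal X$ is a singleton, then every run satisfies*

$$
\operatorname{dist}(y^{k+1},\mathcal Y)=O\big(\|X^{k+1}-X^k\|^{\,p/(q(p-1))}\big).
$$

*Proof.* Write $\delta_k=\operatorname{dist}(X^k,\mathcal X)$ and $\Delta_k=\Delta_P(X^k)$. Optimality of the proximal step gives

$$
\delta_{k+1}^2+\|X^{k+1}-X^k\|^2+2\sigma\Delta_{k+1}\le\delta_k^2. \tag{19}
$$

If $X^k$ is feasible, it also gives

$$
\|X^{k+1}-X^k\|^2\le\sigma(\Delta_k-\Delta_{k+1}). \tag{20}
$$

The iterates are bounded, so (9) and (19) imply $\delta_{k+1}^2+c\delta_{k+1}^p\le\delta_k^2$. This proves (i).

For $p>2$ and $\delta_{k+1}>0$, the same inequality yields

$$
\delta_{k+1}^{2-p}-\delta_k^{2-p}\ge\frac{1-(1+ct)^{1-p/2}}{t},\qquad t=\delta_{k+1}^{p-2}.
$$

The right side has a positive lower bound for bounded $t$. Hence $\delta_k=O(k^{-1/(p-2)})$. The gaps are nonincreasing for $k\ge1$, so (19) gives $2\sigma k\Delta_{2k}\le\delta_k^2$. This proves the bound on $\Delta_k$.

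For the lower bound, start at the point $X^0=Z_\mu$ of (10). By (20) and the Cauchy-Schwarz inequality, $\|X^k-X^0\|\le\sqrt{k\sigma n\mu}$. For large $k$, choose $\mu$ by

$$
k\mu^{1-2/p}=c_1^2/(4\sigma n).
$$

Then $\delta_0\le1$ and $\delta_k\ge c_1\mu^{1/p}/2=ck^{-1/(p-2)}$.

Finally, $U^k\to0$ by (19). So (iii) follows from (18) and Theorem 4.2. $\square$

For $p=q=2$, part (iii) is a Lipschitz estimate of the kind given in [18, Theorem 4.2]. It holds here without constraint nondegeneracy and without uniqueness of $y$.

The method can also be run with the two problems in (7) exchanged. Let $r=1/(p-2)$ and $r^*=1/(q-2)$ be the worst-case rate exponents of the two versions, where $\infty$ stands for linear convergence. Theorems 3.2 and 3.3 then take the following form.

**Corollary 5.2.** *Under Assumption 1, either $r=\infty$ or $2r\le1+1/r^*$, and symmetrically. Furthermore,*

$$
\max\{r,r^*\}\ge\frac1{3\cdot2^{d/2}-2}.
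$$

In particular, if one version converges linearly, then the other either converges linearly or has a worst-case error of order at least $k^{-1/2}$.

### 5.2 Conditioning of the inner problems

Let $\varphi_k=L_\sigma(\cdot,X^k)$, and let $\partial^2\varphi_k$ be the Clarke Jacobian of its Lipschitz continuous gradient. The outer rate is governed by $p$, whereas the next estimate is governed by $q$.

**Proposition 5.3.** *Let Assumption 1 hold with $q>2$. Let $X^k$ be feasible with $\Delta_P(X^k)\le\varepsilon$, where $0<\varepsilon\le1$. Then there are $z\in\Re^m$ and $V\in\partial^2\varphi_k(z)$ such that*

$$
\varphi_k(z)-\min\varphi_k\le(n+1)\varepsilon,\qquad\lambda_{\min}(V)\le c\,\varepsilon^{1-2/q}.
$$

*Here $c$ is independent of $\sigma$ and $X^k$.*

*Proof.* We have

$$
\varphi_k(y)=\max_{Z\succeq0}\Big\{b^Ty-\langle Z,\mathcal A^*y-C\rangle-\frac1{2\sigma}\|Z-X^k\|^2\Big\}.
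$$

Taking $Z=X^k$ shows that $\varphi_k\ge\vartheta-\varepsilon$ everywhere. For feasible $y$, we also have $\varphi_k(y)\le b^Ty$.

The dual version of Proposition 2.3(ii) gives feasible points $y_0\pm u$ with gaps at most $n\varepsilon$ and $\|u\|\ge c_1\varepsilon^{1/q}$. On $[-1,1]$, the convex function $\psi(t)=\varphi_k(y_0+tu)$ therefore takes values in $[\vartheta-\varepsilon,\vartheta+n\varepsilon]$. Hence

$$
\psi'(1/2)-\psi'(-1/2)\le4(n+1)\varepsilon.
$$

By the mean value theorem [7, Proposition 2.6.5], the left side is a convex combination of numbers $u^TVu$, with $V\in\partial^2\varphi_k(z)$ and $z$ on the segment. One of these numbers is at most $4(n+1)\varepsilon$. Dividing by $\|u\|^2$ finishes the proof. $\square$

**Corollary 5.4.** *Let Assumption 1 hold, and suppose that $1/2<r<\infty$. Along every run there are points $z^k$ and matrices $V_k\in\partial^2\varphi_k(z^k)$ with*

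$$
\varphi_k(z^k)-\min\varphi_k=O(k^{-(2r+1)}),\qquad\lambda_{\min}(V_k)=O(k^{-(2r-1)}).
$$

*Proof.* Here $2<p<4$, so (3) gives $1-2/q\ge4/p-1>0$. By Theorem 5.1, we may take $\varepsilon=ck^{-p/(p-2)}$ in Proposition 5.3 for large $k$. Finally, $p/(p-2)=2r+1$ and $(4-p)/(p-2)=2r-1$. $\square$

**Remark 3.** The points $z^k$ are approximate minimizers of the inner problems. We do not assert that a particular Newton-CG run visits them.

## 6 Conclusion and future work

For strictly feasible SDPs, we have classified the pairs of primal and dual growth orders in every dimension. The two orders constrain each other from below through (3) and from above through (4). Under uniqueness, they also determine the Hölder exponent of the KKT solution mapping.

Two questions remain. The first is whether the near singularity in Corollary 5.4 must appear at the exact inner minimizers. The second is which cones, besides the positive semidefinite cone, obey (3). Remark 1 shows that some semialgebraic cones do not.
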